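# Learning When to Update under Correlated Degradation: Near-Optimal Regret through Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model degrades until it is refreshed, and each refresh has a price. Lin, Su, Wang and Chen showed that when degradation costs are independent across slots, the best of $K$ update periods can be learned with regret $\tilde O(\sqrt T)$ for large $T$. They left correlated degradation open. In that case the best policy reacts to the observed state, with a separate threshold at every age.

We let the state follow an unknown, age-dependent Markov chain on the real line that restarts at each update. If the transition kernels are totally positive (TP2), our algorithm, Balanced Flow Elimination (BFE), has regret $\tilde O(\sigma\sqrt T)$ against the optimal adaptive policy, up to a term of lower order in $T$. Here $\sigma^2$ bounds the one-step variance of the optimal cost-to-go. The leading term involves neither $K$ nor the size of the state space, and it is optimal up to logarithmic factors. No smoothness, mixing or parametric assumption is needed. We also show that the classical assumption of replacement theory, stochastic monotonicity, does not suffice: it allows instances with $\sigma\le1$ that force regret $\Omega(\sqrt{KT})$.

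## 1 Introduction

Machine learning models, digital twins and remote monitors lose accuracy as their environment moves. An operator must weigh this loss against the price of an update, usually without knowing how the loss evolves. Lin et al. [1] formulated this task as the *timing bandit*. They found that the number $K$ of candidate update intervals affects the leading term of the regret only logarithmically.

Their result assumes that costs in different slots are independent. Past costs then say nothing about future ones, and a periodic policy is optimal. In the motivating applications, however, a large error now predicts a large error in the next slot. Lin et al. point out that a policy should then adapt to the realized degradation, and they leave its design to future work.

The loss from ignoring correlation can be linear in $T$. Take $K=2$ and free updates. Let one fair coin per cycle decide whether both slots cost $0$ or both cost $1$. Every periodic policy pays $1/2$ per slot, whereas updating early only after seeing cost $1$ pays $1/3$.

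Adaptivity changes the size of the learning problem. The $K$ periods become a continuum of policies with $K-1$ free thresholds, and the unknown object becomes $K$ transition kernels. In this paper, we ask whether the maximum age can still be kept out of the leading term of the regret. Our **contributions** are as follows.

▷ In Sec. 3, we formulate update scheduling with Markov degradation. The model contains the timing bandit, remote estimation of Gauss–Markov sources, and cumulative wear.

▷ In Sec. 4, we prove that the occupancy measures of *all* update rules have metric entropy $\tilde O(1/\eta)$ at scale $\eta$ in a Kolmogorov metric, with only logarithmic dependence on $K$. We also prove an $\Omega(\sqrt{KT})$ regret lower bound for stochastically monotone chains. Thus the optimality of threshold policies does not by itself remove $K$.

▷ In Sec. 5, we give the algorithm BFE for TP2 chains. With update costs at most $\bar C$, it achieves
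$$R(T)\le c\,\sigma\sqrt T\log^4T+\big((K+\bar C)\log T\big)^{c}\,T^{8/17}$$
for an absolute constant $c$. It solves only polynomially many linear and convex quadratic programs. We complement it with an $\Omega(\sigma\sqrt T)$ lower bound.

As in [1], the $K$-free rate takes over once $T$ exceeds a polynomial in $K+\bar C$. Our polynomial has a much larger degree than theirs, and we have not optimized it.

## 2 Related Work

**Table 1.** Leading regret terms against the optimal policy.

| Problem | Degradation within a cycle | Regret |
|---|---|---|
| Timing bandit [1] | independent | $\tilde\Theta(\sqrt T)$ |
| Average-cost MDP [2] | Markov, $S$ states per age | $\tilde O(\sqrt{\mathrm{span}\cdot SKT})$ |
| Impulse control [3] | time-homogeneous diffusion | $O(T^{2/3})$ |
| This work | stochastically monotone | $\Omega(\sqrt{KT})$ |
| This work | TP2, real states | $\tilde\Theta(\sigma\sqrt T)$ |

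**Learning to update or replace.** Besides [1], bandit methods have been used to learn a period under adversarial age penalties [4] and in block replacement [5]. With a known stochastically monotone chain, threshold replacement goes back to Derman [6]. State-dependent rules have been learned for parametric wear [7], for a Wiener source with unknown channel delays [8], and for diffusions with unknown drift [3]. General average-cost learning [2] is minimax optimal up to a $T^{9/20}$ term, but it needs finitely many states and treats each age–state pair separately.

**Learning to stop.** For independent values, the sample complexity of optimal stopping does not grow with the number of stages [9]. Wang [10] proved a corresponding regret bound under prefix feedback. Both results rely on independence. To our knowledge, no such regret bound was known for age-dependent Markov observations.

**Techniques we borrow.** Our estimator is marginalized importance sampling with a control variate [11, 12]. Its uniform convergence was studied for finite state spaces in [13]. Choosing an exploration policy among the surviving policies by a minimax argument is due to Dudík et al. [14]. Covering nested feedback at logarithmic cost appears in [1, 10], and our anchors are modeled on those of [1]. The interval tests and interval norm come from shape-constrained regression [15, 16], and Lemma 3 is classical [17]. The new ingredients are the entropy bound, its use together with a variation bound on importance weights, and the separation in Proposition 4.

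## 3 Model and Problem Formulation

### 3.1 System Model

**Age and Updating Cost.** Time consists of $T$ slots, grouped into cycles. In the slot of age $a$, the operator observes a state $X_a\in\mathbb R$ and a cost $g_a\in[0,1]$. It then keeps the model or updates it at a known price $C(a)\in[0,\bar C]$. An update is compulsory at age $K\ge2$. Each update starts an independent cycle at age $1$. We write $B=K+\bar C$.

**Degradation.** Within a cycle, $X_0=0$ and $X_{a+1}\sim P_a(X_a,\cdot)$. Given the states, the costs are independent. The law of $g_a$ depends only on $(a,X_a)$ and has mean $\tilde g_a(X_a)$. The kernels and cost laws are unknown. We picture each cycle as a complete path of length $K$, of which the operator sees a prefix.

We assume the following.

* **(A1)** Each $\tilde g_a$ is nondecreasing.
* **(A2)** Each $P_a$ is TP2. That is, for $x<x'$ and any interval $I$ lying wholly to the left of an interval $I'$,
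$$P_a(x,I)P_a(x',I')\ge P_a(x,I')P_a(x',I).$$

A *lower set* is an interval that is empty or unbounded to the left. Assumption (A2) implies *stochastic monotonicity*: $P_a(x,A)$ is nonincreasing in $x$ for each lower set $A$. A chain on a closed subset of $\mathbb R$ is included by rounding $x$ to the nearest state.

### 3.2 Problem Formulation

A *rule* is a possibly randomized stopping time $\tau\in\{1,\dots,K\}$, the age at which the update occurs. Its long-run cost per slot is
$$\lambda(\tau)=\mathbb E\Big[\sum_{a\le\tau}g_a+C(\tau)\Big]\Big/\,\mathbb E\tau .$$
Let $\lambda^*=\inf_\tau\lambda(\tau)$. For lower sets $D=(D_1,\dots,D_{K-1})$, the threshold rule $\tau_D$ updates at the first age with $X_a\notin D_a$. We use the conventions $D_0=\mathbb R$ and $D_K=\emptyset$.

The regret of a causal policy is
$$R(T)=\mathbb E[\text{total cost in }T\text{ slots}]-T\lambda^*.$$

### 3.3 Optimal Solution and Performance Metrics

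Put $h_K=C(K)$ and define, backward in $a$,
$$q_a=P_a(\tilde g_{a+1}-\lambda^*+h_{a+1})\quad(a\ge0),\qquad h_a=\min\{C(a),q_a\}\quad(a\ge1).\tag{1}$$
At age $a$ and state $x$, the *gap* of keeping is $q_a(x)-h_a(x)$, and the gap of updating is $C(a)-h_a(x)$.

**Proposition 1.** *Under (A1) and stochastic monotonicity, $q_0(0)=0$, and the functions $q_a,h_a$ are nondecreasing and bounded in absolute value by $B$. The threshold rule $\tau^*$ with sets $A_a^*=\{q_a<C(a)\}$ is optimal. For every causal policy, $R(T)$ is within $B$ of the expected sum of its gaps. The expected sum of gaps in one cycle of a rule $\tau$ is*
$$\Delta(\tau)=\mathbb E\tau\,(\lambda(\tau)-\lambda^*)\le B.$$

The proof is in Appendix A. In particular, $T\lambda^*$ is within $B$ of the cost of the best causal policy that knows the model.

The learner is given a number $\sigma$ such that, almost surely,
$$\operatorname{Var}\big(g_{a+1}+h_{a+1}(X_{a+1})\mid X_a\big)\le\sigma^2\qquad(0\le a<K).\tag{2}$$
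It plays the role of the known cost range in [1].

*Remark 1.* In the following TP2 examples, $\sigma$ does not grow with $K$ (see Appendix A).

1. With a constant state we recover the timing bandit, and $\sigma=1/2$ suffices.
2. Let $X_{a+1}=\rho X_a+\sqrt{1-\rho^2}\,Z_a$ with independent standard normal $Z_a$ and $0\le\rho<1$. If $g_a$ is a nondecreasing $s$-Lipschitz function of $X_a$, then $\sigma^2=s^2(1+\rho)/(1-\rho)$ suffices.
3. Let $X_a$ be the absolute estimation error of a Wiener or Gauss–Markov source, or cumulative wear with i.i.d. nonnegative log-concave increments. If $\tilde g_a$ and $C(a)=C$ do not depend on $a$, then $\sigma=(1+C)/2$ suffices.

Correlation that persists across updates, as in the autoregressive experiment of [1], is outside the model.

## 4 An Adaptive Timing Bandit

### 4.1 Connecting Update Rules with Arms

We treat each rule as an arm and represent it by its *occupancy measures*
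$$\nu^\tau_a=\Pr(X_a\in\cdot\,,\ \tau>a)/\mathbb E\tau,\qquad 0\le a<K.$$
Their masses are nonincreasing and sum to one, so $\nu_a^\tau(\mathbb R)\le1/(a+1)$. This suggests the metric
$$d(\nu,\nu')=\max_{a<K}\,(a+1)\,\|\nu_a-\nu'_a\|_{\rm Kol},\qquad \|\theta\|_{\rm Kol}=\sup_{A\text{ lower}}|\theta(A)|.$$

### 4.2 Problem Structures

The first structure is that few arms can be told apart in this metric. Throughout, $c$ denotes an absolute constant that may change between occurrences.

**Lemma 2 (Entropy of Update Rules).** *Suppose the kernels are stochastically monotone, and let $0<\eta\le1$. The set of all rules can be partitioned into at most $\exp\big(c\,\eta^{-1}\log^3(2K/\eta)\big)$ classes of $d$-diameter at most $\eta$.*

The second structure is that monotone weights stay monotone as the chain evolves.

**Lemma 3 (Monotone Weights).** *Assume (A2). Let $\nu$ be a finite measure and let $w:\mathbb R\to[0,1]$ be nonincreasing. Then $(w\nu)P_a$ has a nonincreasing $[0,1]$-valued density with respect to $\nu P_a$.*

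The proofs are in Appendices B and C. The two structures work together. The variance of an importance-weighted comparison of two arms is a squared $L^2$ distance between densities. For monotone densities, this is controlled by the Kolmogorov distance. Variance of order $\eta$ then offsets entropy of order $1/\eta$ at every scale.

Without the second structure, the maximum age has a polynomial price.

**Proposition 4.** *Let $K\ge100$ be even and let $T\ge K^5$. For every algorithm, there is an instance satisfying (A1), stochastic monotonicity and (2) with $\sigma=1$ on which $R(T)=\Omega(\sqrt{KT})$. This holds even if the kernels are known and the complete path is revealed after each cycle.*

In the hard instance (Appendix D), the state records the time of the last shock. Each threshold then has its own unknown long-term consequence, which must be learned separately.

## 5 Algorithm and Regret Analysis

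### 5.1 The Proposed Algorithm: BFE

BFE first screens the states, at a cost that is polynomial in $B$ but of lower order in $T$. It then runs elimination on a polytope of approximate occupancy densities. The absolute constants $c_0,c_1,c_2,c_3$ below are chosen sufficiently large, in that order.

For a batch of cycles played with one rule $\tau$, write
$$\mathbb P_af=\mathbb E[f(X_a,X_{a+1},g_{a+1});\ \tau>a],$$
and let $\hat{\mathbb P}_af$ be the corresponding average over the batch. We call the three arguments $(x,y,g)$.

**Screening.** A round plays $\tau_D$ for $n$ cycles. Let
$$\epsilon=c_0\sqrt{(\log T)/n},\qquad b_a(I)=\epsilon\Big(\sqrt{\hat{\mathbb P}_a(x\in I)}+\epsilon\Big).$$

1. For each $\lambda$ in a grid of mesh $\epsilon$ on $[0,B/K]$, start from $\hat h_K=C(K)$. For $a=K-1,\dots,0$, find a nondecreasing $\hat q_a$ with values in $[-(K-a)\lambda,\,1+\bar C]$ such that, for all intervals $I$,
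$$\big|\hat{\mathbb P}_a\big[1_I(x)\,(g-\lambda+\hat h_{a+1}(y)-\hat q_a(x))\big]\big|\le c_1B\,b_a(I).\tag{3}$$
For $a\ge1$, set $\hat h_a=\min\{C(a),\hat q_a\}$ on $D_a$ and $\hat h_a=C(a)$ elsewhere.
2. Retain the grid point $\hat\lambda$ that minimizes $|\hat q_0(0)|$, together with its functions $\hat q_a$.
3. For $1\le a<K$, call $I$ *positive* if $\hat{\mathbb P}_a[1_I(x)(\hat q_a(x)-C(a))]>c_2B^3b_a(I)$. Call it *negative* if this quantity is below $-c_2B^3b_a(I)$. Output the lower sets
$$U_a=\{x\in D_a:(-\infty,x]\text{ contains no positive interval}\},$$
$$L_a=\{x:[x,\infty)\text{ contains a negative interval}\}.$$

In the rest of the algorithm, $n,\epsilon,\hat{\mathbb P}_a,\hat\lambda,\hat q_a,L_a,U_a$ refer to the last screening round.

**Flows.** At each age $1\le a<K$, cut the line at the states observed in that round and at the endpoints of $L_a$ and $U_a$. The *cells* are the cut points and the open intervals that remain. Age $0$ has a single cell.

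A *flow* $w$ consists of a number $w_0$ and nonincreasing functions $w_a,u_a$ for $1\le a<K$, constant on cells, that satisfy

* **(F1)** $0\le w_a\le u_a\le w_0$;
* **(F2)** $w_a=u_a$ on $L_a$, and $w_a=0$ outside $U_a$;
* **(F3)** $\big|\hat{\mathbb P}_{a-1}[1_I(y)(w_{a-1}(x)-u_a(y))]\big|\le8\epsilon$ for all intervals $I$;
* **(F4)** $\sum_{a=0}^{K-1}\hat{\mathbb P}_a[w_a(x)]=1$.

Here $u_a$ describes the mass arriving at age $a$, and $w_a$ the mass that is kept. The flows form a polytope $\mathcal F$, and $1/K\le w_0\le1$ on it. The rule $\tau_w$ keeps the model at $(a,x)$ with probability
$$\pi_a(x)=1_{U_a}(x)\,\frac{w_a(x)+\epsilon}{u_a(x)+\epsilon}.$$

**Balanced Exploration.** For a flow $\beta$, split the line into the maximal intervals on which $\lfloor\log_2(\beta_a+\epsilon)\rfloor$ is constant. There are at most $\Lambda=\lceil\log_2(1/\epsilon)\rceil+2$ of them. Their leftmost cells form the set $Z_a(\beta)$ of *anchors*.

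Put $r^w_a=w_a/(\beta_a+\epsilon)$. We call $\beta\in\mathcal A$ *balanced* for $\mathcal A\subseteq\mathcal F$ if
$$\max_{w\in\mathcal A}\ \sum_{a<K}\frac1{a+1}\sum_{z\in Z_a(\beta)}r^w_a(z)\le\Gamma:=2\Lambda^2(1+\ln K)+1.\tag{4}$$

**Estimation.** Let $\phi_0=0$ and $\phi_K=C(K)$. For the other ages, let $\phi_a=\hat q_a$ on $L_a$ and $\phi_a=C(a)$ elsewhere. Define
$$Y_a=g_{a+1}-\hat\lambda+\phi_{a+1}(X_{a+1})-\phi_a(X_a).$$
A phase with parameter $t$ plays $\tau_\beta$ for $N=\lceil t\beta_0\rceil$ cycles. Its estimator and confidence radius are
$$\hat\Psi(w)=\frac{\beta_0}{N}\sum_{i=1}^N\sum_{0\le a<\tau_i}r_a^w(X^i_a)\,Y_a^i,\qquad \alpha(t)=\frac{c_3\sigma\log^4T}{\sqrt t}+(B\log T)^{c_3}\epsilon^{9/8}.$$

**Algorithm 1: Balanced Flow Elimination (BFE)**

1. Set $D_a=\mathbb R$ for $a<K$ and $n=\lceil c_0^2\log T\rceil$.
2. Run a screening round. If $n<T^{16/17}$, set $D\leftarrow U$ and $n\leftarrow2n$, and repeat this step.
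3. Set $\mathcal A=\mathcal F$. For $t=Kn,2Kn,4Kn,\dots$ while $t\le T$:
   * find $\beta$ balanced for $\mathcal A$, and run a phase with parameter $t$;
   * set $\mathcal A\leftarrow\{w\in\mathcal A:\hat\Psi(w)\le\min_{\mathcal A}\hat\Psi+2\alpha(t)\}$.
4. Play $\tau_w$ for any fixed $w\in\mathcal A$.

The algorithm halts after slot $T$, wherever it is. If a program is infeasible, it acts arbitrarily.

### 5.2 Regret Analysis

We write $x\preceq y$ if $x\le(B\log T)^cy$. We may assume that $T$ exceeds any fixed power of $B\log T$, since otherwise the trivial bound $R(T)\le BT$ proves Theorem 9 below.

A batch of $n$ cycles is *clean* if
$$\Big|\sqrt{\hat{\mathbb P}_a(E)}-\sqrt{\mathbb P_a(E)}\Big|\le c_0\sqrt{(\log T)/n}\quad\text{for all }a\text{ and all boxes }E\subseteq\mathbb R^3.\tag{5}$$
This has probability at least $1-T^{-3}$ (Appendix E).

For a screening round, define
$$\mu_a=\Pr(X_a\in\cdot\,,\ \tau_D\ge a),\qquad \|f\|_a=\sup_I\frac{|\int_If\,d\mu_a|}{\sqrt{\mu_a(I)}+\epsilon},$$
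where $I$ ranges over intervals.

**Lemma 5 (Screening).** *Suppose $A^*_a\subseteq D_a$ for all $a$ and the round is clean. Then $L_a\subseteq A_a^*\subseteq U_a$, and each of*
$$|\hat\lambda-\lambda^*|,\qquad\|1_{D_a}(\hat q_a-q_a)\|_a,\qquad\|1_{U_a\setminus L_a}(q_a-C(a))\|_a$$
*is at most $cB^3\epsilon$. Moreover, $\Delta(\tau_U)\le cB^4\epsilon$.*

From now on, suppose that all screening rounds are clean, and let $\mu_a$ refer to the last one. Define
$$e_a(x)=1_{U_a}(x)\,\mathbb E[Y_a\mid X_a=x],\qquad \Psi(w)=\sum_{a<K}\int w_ae_a\,d\mu_a .$$
The next lemma reduces the problem to minimizing this linear function.

**Lemma 6 (Linearization).** *The polytope $\mathcal F$ is nonempty. Every $w\in\mathcal F$ satisfies $|w_0\mathbb E\tau_w-1|\preceq\sqrt\epsilon$ and $\lambda(\tau_w)-\lambda^*\preceq\epsilon$, and*
$$\lambda(\tau_w)-\lambda^*-\Big(\Psi(w)-\min_{\mathcal F}\Psi\Big)\preceq\epsilon^{5/4}.$$

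For $f:\mathbb R\to\mathbb R$, let $V(f)$ be half the total variation of $f$ extended by zero at $\pm\infty$.

**Lemma 7 (Balanced Flows).** *Every nonempty polytope $\mathcal A\subseteq\mathcal F$ contains a balanced flow. One can be found with polynomially many linear and convex quadratic programs over $\mathcal A$. If $\beta$ is balanced, then*
$$\sum_{a<K}\frac{V(r_a^w)}{a+1}\le4\Gamma\qquad\text{for all }w\in\mathcal A.$$

**Lemma 8 (Uniform Confidence Bound).** *Given the past, each phase satisfies $\sup_{w\in\mathcal A}|\hat\Psi(w)-\Psi(w)|\le\alpha(t)$ with probability at least $1-2T^{-3}$.*

Lemmas 5–8 are proved in Appendices F–I. Together they give the main result.

**Theorem 9.** *Under (A1), (A2) and (2), the regret of BFE for $T\ge3$ satisfies*
$$R(T)\le c\,\sigma\sqrt T\log^4T+(B\log T)^c\,T^{8/17}.$$

*Proof.* By Proposition 1, $R(T)$ is at most $B$ plus the expected sum of $\Delta(\tau)$ over the cycles begun. Some screening round is not clean, or some phase violates Lemma 8, with probability $O(T^{-3}\log T)$. Cycles after the first such failure contribute $O(1)$ in expectation. We bound the others.

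The first screening round costs $\preceq1$. By Lemma 5, a later round of size $n'$ costs $\preceq\sqrt{n'}$. Screening therefore costs $\preceq\sqrt n\preceq T^{8/17}$.

By Lemma 6, a phase has expected length $N\,\mathbb E\tau_\beta\le4t$, so it costs at most $4t(\lambda(\tau_\beta)-\lambda^*)$. For the first phase, this is $\preceq n\epsilon\preceq T^{8/17}$.

By Lemma 8, a minimizer of $\Psi$ over $\mathcal F$ is never eliminated. Hence every survivor $w$ of phase $t$ has $\Psi(w)-\min_{\mathcal F}\Psi\le4\alpha(t)$. Lemma 6 then gives $\lambda(\tau_w)-\lambda^*\le5\alpha(t)$, so phase $2t$ costs at most $40\,t\alpha(t)$.

The last phase has $t>T/2$, and the cycles begun in Step 4 have total length at most $T+K$. By Wald's identity, they cost at most $10\,T\alpha(T/2)$. Summing over the doubling values of $t$ and using $T\epsilon^{9/8}\preceq T^{8/17}$ completes the proof. ∎

The leading term cannot be improved, apart from logarithmic factors (Appendix J).

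**Proposition 10.** *Let $\sigma\ge1$, $K\ge2\sigma^2$ and $T\ge cK^2$. For every algorithm, some instance satisfying (A1), (A2) and (2) has $R(T)=\Omega(\sigma\sqrt T)$.*

For $\sigma<1$, the same conclusion follows by scaling the costs of the instance with $\sigma=1$.

## 6 Conclusion

For TP2 degradation and $T$ larger than a polynomial in $K+\bar C$ and $1/\sigma$, the minimax regret against the optimal adaptive update policy is $\tilde\Theta(\sigma\sqrt T)$. Stochastic monotonicity gives optimal policies of the same threshold form, but it can force an additional factor of $\sqrt K$. It remains open to find the best lower-order term, to adapt to an unknown $\sigma$, and to handle correlation that survives an update.

## A Proof of Proposition 1 and Remark 1

Run (1) with a general $\lambda$ in place of $\lambda^*$. By backward induction, its value at $(a,x)=(0,0)$ is
$$\min_\tau\mathbb E\Big[\sum_{a\le\tau}(g_a-\lambda)+C(\tau)\Big].$$
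This is a minimum of affine functions of $\lambda$ with slopes in $[-K,-1]$. Its unique zero is $\lambda^*$, and the rule $\tau\equiv K$ shows that $0\le\lambda^*\le B/K$. Induction gives monotonicity and $-(K-a)\lambda^*\le q_a\le1+\bar C$.

Let $\Phi_t=0$ if slot $t$ starts a cycle. Otherwise let $\Phi_t=q_a(x)$, where $(a,x)$ is the age and state of slot $t-1$. By (1),
$$\mathbb E[\text{cost}_t-\lambda^*+\Phi_{t+1}-\Phi_t]=\mathbb E[\text{gap}_t].$$
Summing over the horizon or over one cycle proves both identities. The rule $\tau^*$ has zero gaps, so it is optimal.

In Example 2, induction shows that $\tilde g_a+h_a$ is $s/(1-\rho)$-Lipschitz, which gives the variance bound. In Example 3, the chain is time-homogeneous on $[0,\infty)$, and backward induction gives $q_a\ge q_{a-1}$. Thus $q_a(x)\ge q_0(0)=0$, so $0\le h_a\le C$. ∎

## B Proof of Lemma 2

Fix a rule with occupancies $\nu_a$ and masses $m_a$. Let $\kappa=\lceil\log_2K\rceil+1$.

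**Dyadic pieces.** If $a$ is zero or a power of two, put $\omega_a=\nu_a$. Otherwise let $p(a)$ be $a$ with its lowest binary $1$ cleared, and put
$$\omega_a=\nu_{p(a)}P_{p(a)}\cdots P_{a-1}-\nu_a=\Pr\big(X_a\in\cdot\,,\ p(a)<\tau\le a\big)/\mathbb E\tau.\tag{6}$$
This is a nonnegative measure of mass $m_{p(a)}-m_a$. Every $\omega_a$ is dominated by the law of $X_a$ on a complete path, which does not depend on the rule.

Consider the block $2^j\le a<2^{j+1}$. For each $i<j$, the intervals $(p(a),a]$ of length $2^i$ are disjoint. So the pieces in this block have total mass at most $(j+1)m_{2^j}$. Since $m_a$ is nonincreasing, $\sum_j2^jm_{2^j}\le2\sum_{a\ge1}m_a$. Therefore
$$\sum_a(a+1)\,\omega_a(\mathbb R)\le4\kappa.\tag{7}$$

**Encoding.** Let $\zeta=\eta/(4\kappa)$. At each age, partition the line into at most $G=\lceil2K/\zeta\rceil+3$ intervals, each a single point or of probability at most $\zeta/K$ under the law of $X_a$. For each lower set $A$ that is a union of these intervals, record $\lfloor(a+1)\omega_a(A)/\zeta\rfloor$.

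These integers are nondecreasing in $A$. By (7), their increments total at most $4\kappa/\zeta$ over all ages. Hence there are at most $(KG+1)^{4\kappa/\zeta}$ records, which is within the claimed bound.

**Diameter.** Two rules with the same record satisfy $(a+1)\|\omega_a-\omega'_a\|_{\rm Kol}\le2\zeta$ for all $a$. A stochastically monotone kernel does not increase $\|\cdot\|_{\rm Kol}$, because $P_a(\cdot,A)$ is a mixture of indicators of lower sets.

By (6), $\nu_a$ is a signed sum of at most $\kappa$ pieces $\omega_b$ from its own block, each pushed forward by such kernels. Since $a+1\le2(b+1)$ for each of them, $d(\nu,\nu')\le4\kappa\zeta=\eta$. ∎

## C Proof of Lemma 3

Write $P=P_a$. For an interval $I$ to the left of $I'$,
$$(w\nu)P(I)\,\nu P(I')-(w\nu)P(I')\,\nu P(I)$$
$$=\iint_{x<x'}(w(x)-w(x'))\,\big[P(x,I)P(x',I')-P(x,I')P(x',I)\big]\,\nu(dx)\,\nu(dx')\ge0.$$
So the ratios $(w\nu)P(I)/\nu P(I)\in[0,1]$ are nonincreasing along any dyadic partition of the line. Fill in null intervals monotonically. By martingale convergence, the upper limit of these step functions is the required density. ∎

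## D Proof of Proposition 4

**Instances.** Let $K=2k$, $n=\lfloor T/K\rfloor$, $p=1/(8k)$ and $s=1-p$, so that $s^k\ge7/8$. Let $\gamma=k/(4\sqrt n)\le1/(4k)$ and $C\equiv0$.

At each age $a\le k$, a shock sets $X_a=a$ with probability $p$, and otherwise $X_a=X_{a-1}$. After age $k$ the state is frozen. Each kernel is a mixture of nondecreasing maps, so it is stochastically monotone.

For $a\le k$, let $g_a=\frac12+s^{k-a+1}/k$. For $a>k$, let $g_a$ be Bernoulli with mean
$$\frac12+\frac1k\Big(\frac{x-k}{k}+\gamma\theta_x\Big)$$
in state $x$. The signs $\theta_1,\dots,\theta_k\in\{\pm1\}$ are unknown. To define $\theta_0$, put $z_k=0$ and
$$z_{a-1}=\begin{cases}s\,z_a,&\theta_a=+1,\\ z_a-p\,s^{k-a},&\theta_a=-1,\end{cases}$$
and set $\theta_0=-z_0/s^k$. Then $z_a\in[-1/8,0]$ and $\theta_0\in[0,1/7]$. Flipping one sign changes $\theta_0$ by at most $2p$. All means lie in $[1/4,3/4]$, and (A1) holds.

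**Gaps.** For $0\le x\le a\le k$, let
$$\psi_a(x)=s^{k-a}\Big(\frac{x-a}{k}+\gamma\theta_x\Big)+\gamma z_a .$$
For $x<a$, we have $\psi_a(x)\le-\gamma$. For $a\ge1$, the value $\psi_a(a)$ has sign $\theta_a$ and magnitude at least $3\gamma/4$.

Run (1) with $\lambda=1/2$. Then $h_k=\min\{0,\psi_k\}$, and for $a<k$,
$$q_a(x)=s^{k-a}/k+s\,h_{a+1}(x)+p\,h_{a+1}(a+1)=\psi_a(x)$$
by induction. Since $\psi_0(0)=0$, we have $\lambda^*=1/2$. Given $X_a$, the variable in (2) lies in an interval of length at most $2$, so $\sigma=1$ is valid.

Let $\chi$ be the first shock time of a cycle's complete path. On the event $\{\chi=a\}$ with $a<k$, call the cycle *wrong* if $\theta_a=+1$ and $\tau>a$, or if $\theta_a=-1$ and $\tau\le a$. A wrong cycle incurs a gap of at least $3\gamma/4$.

**Testing.** Flipping $\theta_a$ changes the law of one complete path by a Kullback–Leibler divergence of at most
$$6k\big[p(2\gamma/k)^2+(2p\gamma/k)^2\big]\le6\gamma^2/k^2.$$
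For $n$ paths the divergence is at most $3/8$, so the total variation distance is below $1/2$.

Given $\chi=a$, the observations up to age $a$ are fixed. Whether $\tau>a$ is then determined by earlier cycles and the learner's randomness. For uniformly random signs, each of the first $n$ cycles is therefore wrong with conditional probability at least $1/4$.

These cycles end within the horizon, and $\Pr(\chi=a)\ge7p/8$. So the average regret is at least
$$n(k-1)\cdot\frac{7p}{8}\cdot\frac14\cdot\frac{3\gamma}{4}-K=\Omega(\sqrt{KT}).\qquad∎$$

## E Variation and Sampling Bounds

**Variation.** By the Jordan decomposition, $V(f)$ is the least $v$ such that $f$ is a difference of two nonincreasing functions with values in $[0,v]$. We use
$$\sup|f|\le V(f),\qquad V(ff')\le\sup|f|\,V(f')+\sup|f'|\,V(f).$$

Suppose a signed measure $\theta$ satisfies $|\theta(I)|\le s_1\sqrt{\nu(I)}+s_2$ for all intervals $I$. Then
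$$\Big|\int f\,d\theta\Big|\le s_1\sqrt{V(f)\,\|f\|_{L^1(\nu)}}+s_2V(f).\tag{8}$$
To see this, write $\int f\,d\theta=\int_0^\infty[\theta(f>t)-\theta(f<-t)]\,dt$. The two level sets together consist of $N(t)$ intervals, and $\int_0^\infty N(t)\,dt\le V(f)$ by the one-dimensional coarea formula. The integrand is at most $s_1\sqrt{N(t)\,\nu(|f|>t)}+s_2N(t)$ in absolute value. The Cauchy–Schwarz inequality gives (8).

**Sampling.** We use the Vapnik–Chervonenkis relative deviation bound [18, Theorem 5.1]. For a class of sets with shatter coefficient $\mathsf S$, with probability at least $1-2\delta$, the true and empirical probabilities of every set in the class satisfy
$$|\hat P-P|\le2\sqrt{\max\{P,\hat P\}\,\big(\log\mathsf S(2n)+\log(4/\delta)\big)/n}.$$
Boxes in $\mathbb R^3$ have $\mathsf S(2n)\le(2n+1)^6$. A union bound over ages gives (5).

On a clean batch, $\sqrt{\hat{\mathbb P}_a(E)}+\epsilon$ and $\sqrt{\mathbb P_a(E)}+\epsilon$ are within a factor of two of each other. Let $I$ be an interval in one coordinate, and let $f$ be a function of one coordinate, possibly the same one. Then (5) and (8) with $s_1=0$ give
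$$\big|(\hat{\mathbb P}_a-\mathbb P_a)[1_If]\big|\le2V(f)\,\epsilon\,\Big(\sqrt{\mathbb P_a(I)}+\epsilon\Big).\tag{9}$$
This holds for all $f$ at once, so $f$ may depend on the data.

**Transport.** In a screening round, $\mu_{a+1}=(1_{D_a}\mu_a)P_a$. Let $M_af$ be the density of $(f1_{D_a}\mu_a)P_a$ with respect to $\mu_{a+1}$. The operator $M_a$ does not increase $L^1$ norms. By Lemma 3 and the Jordan decomposition, $M_af$ has a version with $V(M_af)\le V(f)$. We may take this version to be $[0,1]$-valued whenever $f$ is.

Since $\int_I1_{D_a}P_af\,d\mu_a=\int(M_a1_I)f\,d\mu_{a+1}$ and $V(M_a1_I)\le1$, inequality (8) yields
$$\|1_{D_a}P_af\|_a\le\|f\|_{a+1}.\tag{10}$$
Also, $\|f\|_a\le\sup|f|$, and multiplying $f$ by the indicator of an interval does not increase $\|f\|_a$.

## F Proof of Lemma 5

**The fit.** Fix a grid point $\lambda$. The function $\bar q_a=P_a(\tilde g_{a+1}-\lambda+\hat h_{a+1})$ is nondecreasing and lies in the allowed range. By (9), it satisfies (3), so the program is feasible. By (9) again, every solution has
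$$\|1_{D_a}(\hat q_a-\bar q_a)\|_a\le cB\epsilon .$$

Let $q^\lambda,h^\lambda$ solve (1) with parameter $\lambda$ and with $h^\lambda_a=C(a)$ forced outside $D_a$. On $D_a$,
$$1_{\{\hat q_a<C(a)\}}(\hat q_a-q^\lambda_a)\le\hat h_a-h_a^\lambda\le1_{\{q_a^\lambda<C(a)\}}(\hat q_a-q_a^\lambda).$$
Both indicators are of lower sets, so $\|\hat h_a-h^\lambda_a\|_a\le\|1_{D_a}(\hat q_a-q_a^\lambda)\|_a$. With (10), backward induction gives
$$\|1_{D_a}(\hat q_a-q_a^\lambda)\|_a\le cB^2\epsilon.$$
At $a=0$, this bounds $|\hat q_0(0)-q^\lambda_0(0)|$ up to a factor of two.

Since $A_a^*\subseteq D_a$, we have $q^{\lambda^*}=q$. As in Appendix A,
$$|q_0^\lambda(0)|\ge|\lambda-\lambda^*|,\qquad\sup|q_a^\lambda-q_a|\le K|\lambda-\lambda^*|.$$
The choice of $\hat\lambda$ now gives $|\hat\lambda-\lambda^*|\le cB^2\epsilon$, and hence $\|1_{D_a}(\hat q_a-q_a)\|_a\le cB^3\epsilon$.

**The sets.** By this bound and (9), the statistic in Step 3 of screening is within $c_2B^3b_a(I)$ of
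$$S(I)=\int_{I\cap D_a}(q_a-C(a))\,d\mu_a.$$
So a positive interval contains a point with $q_a>C(a)$, and a negative interval contains a point with $q_a<C(a)$. Monotonicity of $q_a$ gives $L_a\subseteq A_a^*\subseteq U_a$.

No interval $I\subseteq U_a\setminus L_a$ is positive or negative. Otherwise the closed interval spanned by its sample points would be as well. Its right endpoint would then lie outside $U_a$, or its left endpoint would lie in $L_a$. Thus $|S(I)|\le2c_2B^3b_a(I)$ for all such $I$, which is the third bound.

Finally, $\tau_U\le\tau_D$, and $\tau_U$ incurs gaps only by keeping the model on $U_a\setminus A_a^*$. Hence
$$\Delta(\tau_U)\le\sum_a\int_{U_a\setminus A_a^*}(q_a-C(a))\,d\mu_a\le cB^4\epsilon.\qquad∎$$

## G Proof of Lemma 6

**Residuals.** For $1\le a<K$,
$$\phi_a-h_a=1_{L_a}(\hat q_a-q_a)+1_{A_a^*\setminus L_a}(C(a)-q_a),$$
$$1_{U_a}(\phi_a-q_a)=1_{L_a}(\hat q_a-q_a)+1_{U_a\setminus L_a}(C(a)-q_a).$$
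Both functions have $V\le cB$, and both have $\|\cdot\|_a\preceq\epsilon$ by Lemma 5. Applying (8) with $\theta=f\mu_a$ shows that their squared $L^2(\mu_a)$ norms are $\preceq\epsilon$. At the two ends, $\phi_0=q_0(0)$ and $\phi_K=h_K$.

Let $\xi_a=g_{a+1}-\lambda^*+h_{a+1}(X_{a+1})-q_a(X_a)$. These are martingale differences with conditional variance at most $\sigma^2$, and
$$Y_a-\xi_a=\lambda^*-\hat\lambda+(\phi_{a+1}-h_{a+1})(X_{a+1})-(\phi_a-q_a)(X_a).$$
Together with (10), this gives
$$\|e_a\|_a\preceq\epsilon,\qquad\mathbb E[(Y_a-\xi_a)^2;\ \tau>a]\preceq\epsilon\quad\text{for every rule }\tau\le\tau_U.\tag{11}$$

**Realized flows.** Fix $w\in\mathcal F$. Put $v_0=w_0$ and $v_a=\pi_aM_{a-1}v_{a-1}$, so that
$$v_a\mu_a=w_0\Pr(X_a\in\cdot\,,\ \tau_w>a).$$
The logarithm of $(w_a+\epsilon)/(u_a+\epsilon)$ is nonpositive and has total variation at most $2\ln(2/\epsilon)$. Hence $V(\pi_a)\le1+\ln(2/\epsilon)$. Also, $V(v_a)\le V(v_{a-1})+V(\pi_a)$.

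The function $f=M_{a-1}w_{a-1}-u_a$ has $V(f)\le1$. By (F3) and (9), $|\int_If\,d\mu_a|\le16\epsilon$ for all $I$. So (8) gives $\int f^2d\mu_a\le16\epsilon$. Since $|\pi_au_a-w_a|\le\epsilon$, the $L^1$ distance between $v_a$ and $w_a$ grows by at most $4\sqrt\epsilon+\epsilon$ per age. We conclude that
$$V(v_a)\preceq1,\qquad\|v_a-w_a\|_{L^1(\mu_a)}\preceq\sqrt\epsilon.\tag{12}$$
As $w_0\mathbb E\tau_w=\sum_a\int v_a\,d\mu_a$, condition (F4) and (9) give $|w_0\mathbb E\tau_w-1|\preceq\sqrt\epsilon$.

**Costs.** The rule $\tau=\tau_w$ never updates inside $L_a$, so $\phi_\tau(X_\tau)=C(\tau)$. The sum of the $Y_a$ therefore telescopes, and
$$w_0\,\mathbb E\tau\,(\lambda(\tau)-\hat\lambda)=w_0\,\mathbb E\sum_{a<\tau}Y_a=\Psi(v).$$
By (8), (11) and (12), $|\Psi(v)|\preceq\epsilon$ and $|\Psi(v)-\Psi(w)|\preceq\epsilon^{5/4}$. Since $w_0\mathbb E\tau\ge1/K$,
$$|\lambda(\tau_w)-\hat\lambda|\preceq\epsilon,\qquad|\lambda(\tau_w)-\hat\lambda-\Psi(w)|\preceq\epsilon^{5/4}.\tag{13}$$

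**The optimal flow.** Put $u_a^*=M_{a-1}v^*_{a-1}$ and $v_a^*=1_{A_a^*}u_a^*$, with $v_0^*$ scaled to satisfy (F4). These functions are nonincreasing by Lemma 3. They satisfy (F1) and (F2), and they satisfy (F3) by (9).

Replace each function on each cell by its value at one fixed point of the cell. No value at a sample point changes, so this produces a flow $w^*\in\mathcal F$. Each open cell has $\mu_a$-mass at most $\epsilon^2$ by (5). Hence $\|w_a^*-v^*_a\|_{L^1(\mu_a)}\le\epsilon^2$.

The argument for (13), applied to $\tau^*$, now gives $|\lambda^*-\hat\lambda-\Psi(w^*)|\preceq\epsilon^{5/4}$. Combining this with (13) and $\min_{\mathcal F}\Psi\le\Psi(w^*)$ proves the lemma. ∎

## H Proof of Lemma 7

Let $I$ be a level interval of $\beta_a$ with anchor $z$. On $I$, the factors $w_a$ and $1/(\beta_a+\epsilon)$ are monotone. They are bounded by $w_a(z)$ and $2/(\beta_a(z)+\epsilon)$, respectively. Hence
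$$\sup_Ir_a^w\le2r_a^w(z),\qquad V(1_Ir_a^w)\le4r_a^w(z).\tag{14}$$
Summing the second inequality proves the variation bound.

**Existence.** The function
$$F(\beta,w)=\sum_{a<K}\frac1{a+1}\max_x\frac{w_a(x)}{\beta_a(x)+\epsilon}$$
is continuous, and it is convex in each argument separately. Let $w$ be a random vertex of $\mathcal A$ with any distribution, and take $\beta=\mathbb Ew$. Then $\mathbb E\,r_a^w(z)\le1$ at every anchor, so (14) gives $\mathbb EF(\beta,w)\le2\Lambda(1+\ln K)$.

By the minimax theorem, some $\beta^\circ\in\mathcal A$ has $F(\beta^\circ,w)\le2\Lambda(1+\ln K)$ for all $w\in\mathcal A$. This flow is balanced.

**Computation.** Given $\beta\in\mathcal A$, test (4) by a linear program. If some $w$ violates it, define the convex function
$$G(\beta')=\sum_{a<K}\frac1{a+1}\sum_{z\in Z_a(\beta)}\frac{w_a(z)}{\beta'_a(z)+\epsilon}.$$
It satisfies $G(\beta)\ge G(\beta^\circ)+1$. So its gradient $\nabla$ at $\beta$ has $\langle\nabla,\beta-\beta^\circ\rangle\ge1$.

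Replace $\beta$ by the Euclidean projection of $\beta-\nabla/\|\nabla\|^2$ onto $\mathcal A$. This lowers $\|\beta-\beta^\circ\|^2$ by at least $\|\nabla\|^{-2}\ge\epsilon^4/(K\Lambda)$. The squared diameter of $\mathcal F$ is $O(Kn)$, so the procedure ends after polynomially many steps. ∎

## I Proof of Lemma 8

Condition on the past, and let $v$ be the realized flow of $\beta$ from Appendix G. Lemma 7 gives $V(r_a^w)\preceq1$ for all $w\in\mathcal A$. Also, $N\ge n$ and $\Gamma\le c\log^3T$.

**Bias.** We have
$$\mathbb E\hat\Psi(w)-\Psi(w)=\sum_a\int r_a^w(v_a-\beta_a-\epsilon)\,e_a\,d\mu_a.$$
By (8), (11) and (12), this is $\preceq\epsilon^{5/4}$ in absolute value.

**Variance.** Write $d(w,w')$ for the distance between $(w_a\mu_a)_a$ and $(w'_a\mu_a)_a$. By (12) and Lemma 6, we can choose $\eta_0$ with $\sqrt\epsilon\le\eta_0\preceq\sqrt\epsilon$ such that

* every $w\in\mathcal F$ is within $d$-distance $\eta_0$ of the occupancy measures of $\tau_w$;
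* $\sum_a(4K\Gamma)^2\,\|v_a-\beta_a\|_{L^1(\mu_a)}\le\eta_0$.

By our assumption on $T$, we have $\eta_0\le1$.

Take $w,w'\in\mathcal A\cup\{0\}$ and put $f_a=r^w_a-r_a^{w'}$. Then $\sup|f_a|\le4K\Gamma$ and $f_a^2(\beta_a+\epsilon)=f_a(w_a-w'_a)$. Inequality (8) with $s_1=0$ and Lemma 7 give the key estimate
$$\sum_a\int f_a^2v_a\,d\mu_a\le\sum_aV(f_a)\,\frac{2d(w,w')}{a+1}+\eta_0\le16\,\Gamma\,d(w,w')+\eta_0.\tag{15}$$

The difference $\hat\Psi(w)-\hat\Psi(w')$ is an average of $N$ independent copies of
$$W=\beta_0\sum_{a<\tau_\beta}f_a(X_a)Y_a,\qquad|W|\preceq1.$$
Split $Y_a$ into $\xi_a$ and $Y_a-\xi_a$. Orthogonality of martingale differences, (15) and (11) give
$$\mathbb EW^2\le2\beta_0\sigma^2\big(16\,\Gamma\,d(w,w')+\eta_0\big)+(B\log T)^c\epsilon.\tag{16}$$

**Chaining.** Let $J$ be the largest integer with $2^{-J}\ge\eta_0$. For $0\le j\le J$, Lemma 2 partitions $\mathcal A$ into at most $\exp(c2^j\log^3T)$ classes of diameter at most $3\cdot2^{-j}$. Fix one representative in each class. Let $w^{(j)}$ be the representative of the class of $w$, and put $w^{(-1)}=0$.

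Then $d(w^{(j)},w^{(j-1)})\le9\cdot2^{-j}$. For $j=0$, this uses $d(w,0)\le1+\eta_0$.

Apply Bernstein's inequality to all pairs $(w^{(j)},w^{(j-1)})$, with confidence exponent $\ell_j=c2^j\log^3T$. With probability at least $1-T^{-3}$, every increment at every level $j$ deviates from its mean by at most
$$\sqrt{\frac{2\ell_j\,\mathbb EW^2}{N}}+\frac{2\ell_j\sup|W|}{N}\le\frac{c\,\sigma\log^3T}{\sqrt t}+(B\log T)^c\epsilon^{5/4}.$$
Here we used (16), $N\ge t\beta_0$, $1/N\le\epsilon^2$ and $\ell_j\preceq\epsilon^{-1/2}$. There are $J+1\le c\log T$ levels.

**Remainder.** Let $f_a=r_a^w-r_a^{w^{(J)}}$, and let $\mathbb P_a$ now refer to the batch of this phase. Its $x$-marginal is $v_a\mu_a/\beta_0$. So (15) and the Cauchy–Schwarz inequality give $\|f_a\|_{L^1(\mathbb P_a)}\preceq\epsilon^{1/4}$.

The variable $Y_a$ is a sum of four functions of single coordinates, each with $V\le cB$. If the batch is clean, then (9) gives
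$$\big|(\hat{\mathbb P}_a-\mathbb P_a)[1_I(x)Y_a]\big|\le cB\epsilon\Big(\sqrt{\mathbb P_a(x\in I)}+\epsilon\Big).$$
By (8), $|(\hat{\mathbb P}_a-\mathbb P_a)[f_aY_a]|\preceq\epsilon^{9/8}$, uniformly in $w$.

Adding the bias, the chaining increments and the remainder gives at most $\alpha(t)$. ∎

## J Proof of Proposition 10

Let $k=\lfloor2\sigma^2\rfloor$, $n=\lfloor T/100\rfloor$, $\gamma=\sqrt{k/(32n)}\le1/2$ and $C\equiv0$. Put $X_1=0$ and $g_1=1/2$. In instance $\pm$, let $X_2=0$ with probability $p_\pm=(1\pm\gamma)/k$, and let $X_2=1$ otherwise. The state is then frozen. Let $g_a=X_a$ for $2\le a\le k$, and let $g_a=1$ for $a>k$.

Assumptions (A1) and (A2) hold, and $\lambda^*\le1/2$. The only random step is to age $2$. There the variable in (2) takes the values $1$ and $-(k-2)\lambda^*$, so its variance is at most $p_+k^2/4\le\sigma^2$.

Consider the rule that updates at age $2$ if $X_2=1$, and at age $k$ otherwise. Its mean length is at most $3.5$. Its expected cycle cost exceeds half its mean length by $(1-kp_\pm)/2$. Thus keeping at age $1$ has gap $\gamma/2$ in instance $-$, and updating at age $1$ has gap at least $\gamma/7$ in instance $+$.

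The laws of $n$ complete paths under the two instances have divergence at most $16n\gamma^2/k=1/2$. Their total variation distance is therefore at most $1/2$. Extend the algorithm arbitrarily beyond slot $T$. In one of the two instances, with probability at least $1/4$, at least $n/2$ of the first $n$ decisions at age $1$ are wrong. Fix that instance.

Call a slot *wasted* if it has age at least $3$ and cost $1$. Each wasted slot follows a decision with gap at least $1/2$. If the expected number of wasted slots within the horizon exceeds $T/50$, then $R(T)\ge T/100-K$, which suffices.

Otherwise, the first $n$ cycles occupy at most $3.5n+T/50\le0.055\,T$ slots of the horizon in expectation. By Markov's inequality, they finish within it with probability at least $0.94$. Therefore
$$R(T)\ge0.19\cdot\frac n2\cdot\frac\gamma7-K=\Omega(\sigma\sqrt T).\qquad∎$$
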